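# A Short Proof of Exact DAG Recovery in Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The TopHeat algorithm of Zhou, Kang, Zhong and Wang learns a linear directed acyclic graph (DAG) with heavy-tailed errors by estimating its layers and then its edges. We prove its consistency from classical concentration inequalities and a packing argument, without tail empirical processes or second-order regular variation. The original statement needs repair, since no distribution satisfies its first assumption. For a fixed model with error densities, we remove all five assumptions and the restriction on the tail index. For a diverging number of nodes, we obtain an exponential error bound. With conditioning sets of size $d$, Lipschitz conditional distributions and more than two moments, signals of order $n^{-c}$ guarantee recovery exactly when $c<1/d$.

*Key words and phrases:* Causal tail coefficient, concentration inequalities, exact DAG recovery, nearest neighbors, topological layers.

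## 1. Introduction

In a linear causal model with heavy-tailed errors, an extreme cause produces an extreme effect, while the converse may fail. Gnecco et al. (2021) used this asymmetry to estimate a causal order. Zhou et al. (2027), henceforth ZKZW, combined it with conditional independence testing (CIT) to estimate the whole graph. Their main result, Theorem 4, states that $P(\widehat{\mathcal G}=\mathcal G)\to1$ under their Assumptions 1–5, provided that the tail index exceeds 2 and $n=\Omega(p^{4/(2-\gamma)})$. Here $p$ is the number of nodes, and about $n^\gamma$ of the $n$ observations are treated as extreme.

Read literally, that theorem holds vacuously, because its Assumption 1 cannot be satisfied (Proposition 1). We therefore replace that assumption by a weaker, satisfiable one. Our main contribution is a short proof of the conclusion in this setting (Theorem 2), using none of the lemmas of ZKZW.

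For a fixed model, our result is stronger than theirs. For diverging $p$, it allows far more nodes, but it falls short of their intended statement in two respects.

- It makes explicit some uniformity, regularity and tuning conditions that they do not print. Section 4 identifies each one.
- It does not reach every signal size allowed by their Assumption 5 when $d\ge3$. No proof can do so, since the conclusion fails for $c\ge1/d$ (Theorem 3).

Sections 2 and 3 describe the model and the algorithm, Section 4 states the guarantees, and Section 5 concludes. All proofs are in the appended Supplementary Material. The consistency proof occupies Sections S1–S3.

### 1.1 Related methods

As described in their main text, ZKZW derive layer recovery from a Gaussian limit theorem for the empirical causal tail coefficient. Bücher and Krali (2026) point out that the stated limit contains a divergent integral. They establish a limit theory and confidence graphs for ancestral relations in fixed dimension. Like them, we center the estimator at its finite-threshold value, but we need only Bernstein's inequality and the observation that two index sets are nested. Lemma 1 is a qualitative form of a result of Gnecco et al. (2021), who also pass from a gap in the coefficients to a union bound. We prove it without computing the coefficients.

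The nearest neighbor identity and the use of bounded differences in the edge step come from Azadkia and Chatterjee (2021). The approximation argument for fixed models goes back to Stone (1977), and the degree bound appears in Bickel and Breiman (1983). Bounding neighbor distances by disjoint balls is classical; see Liitiäinen et al. (2008), and see Penrose and Yukich (2011) for moment conditions on unbounded supports. Vanishing significance levels are used as in Kalisch and Bühlmann (2007). Azadkia et al. (2025) and Gao et al. (2026) study and correct the nearest neighbor bias under smoothness conditions.

## 2. Heavy-tailed DAG

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\dots,p\}$, with parent sets $\mathrm{pa}_m$ and ancestor sets $\mathrm{an}_m$. The model is

$$X_m=\sum_{j\in\mathrm{pa}_m}\beta_{mj}X_j+\varepsilon_m,\qquad P(\varepsilon_m>x)\sim c_mh(x)x^{-\theta}\quad(x\to\infty),\tag{2.1}$$

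where $\beta_{mj},c_m,\theta>0$ and $h$ is slowly varying. The errors are independent and have densities. In ZKZW, densities are implied by Assumption 1 for roots and by Assumption 4 for other nodes. Write $F_m$ for the distribution function of $X_m$. Solving (2.1) gives $X_m=\sum_j\pi_{mj}\varepsilon_j$, with total effects $\pi_{mj}\ge0$ that are positive for $j\in\mathrm{an}_m$.

The layer $\mathcal A_t$, $0\le t<T$, consists of the nodes whose longest incoming directed path has length $t$. Put $\mathcal S_t=\bigcup_{r<t}\mathcal A_r$ and $\mathcal C_t=\mathcal V\setminus\mathcal S_t$. For $t\ge1$, a node of $\mathcal A_t$ has all its parents in $\mathcal S_t$ and at least one in $\mathcal A_{t-1}$.

## 3. Two-step DAG learning algorithm

### 3.1 Reconstruction of topological layers

For $j\ne m$ and $0<u<1$, let

$$\Gamma_{jm}(u)=E\{F_m(X_m)\mid F_j(X_j)>1-u\}.$$

The causal tail coefficient $\Gamma_{jm}$ is its limit as $u\downarrow0$.

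**Lemma 1.** *As $u\downarrow0$, we have $\Gamma_{jm}(u)\to1$ if $j\in\mathrm{an}_m$, and $\limsup\Gamma_{jm}(u)<1$ otherwise.*

### 3.2 TopHeat

Given $n$ independent observations $(X_{i,1},\dots,X_{i,p})$, let $\widehat F_m$ be the empirical version of $F_m$. Let $\widehat\Gamma_{jm}$ be the average of $\widehat F_m(X_{i,m})$ over the $k$ indices with the largest $X_{i,j}$. Starting from $\widehat{\mathcal C}_0=\mathcal V$, the first step successively removes the sets

$$\widehat{\mathcal A}_t=\{m\in\widehat{\mathcal C}_t:\ 1-\widehat\Gamma_{jm}>\epsilon_t\text{ for all }j\in\widehat{\mathcal C}_t\setminus\{m\}\}.$$

We describe the second step on the event that the layers are correct. If $|\mathcal S_t|=1$, an independent auxiliary variable with a density is appended to $\mathcal S_t$, as in ZKZW. It is conditioned on but never tested. Let $d=\max(2,|\mathcal S_{T-1}|)$. Call $(m,S)$ a *tested pair* if $m\in\mathcal A_t$ with $t\ge1$, and $S$ is $\mathcal S_t$ or $\mathcal S_t\setminus\{j\}$ for some $j$.

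For such a pair, write $Z=\mathbf X_S$ and $g_y(z)=P(X_m\ge y\mid Z=z)$. Let $R_i$ be the rank of $X_{i,m}$, and let $Z_{N(i)}$ be the Euclidean nearest neighbor of $Z_i$ in the sample. Define

$$D_{m,S}=E\int g_y(Z)\{1-g_y(Z)\}\,dF_m(y),\qquad \widehat D_{m,S}=\frac1{n^2}\sum_{i=1}^n(R_i-R_{N(i)})^+.$$

The CIT measure of Azadkia and Chatterjee (2021) and its estimator are

$$Q_{m,j}=1-\frac{D_{m,\mathcal S_t}}{D_{m,\mathcal S_t\setminus\{j\}}},\qquad \widehat Q_{m,j}=1-\frac{\widehat D_{m,\mathcal S_t}}{\widehat D_{m,\mathcal S_t\setminus\{j\}}}.$$

The output $\widehat{\mathcal G}$ contains $j\to m$ when $\widehat Q_{m,j}>\tau_{m,j}$. TopHeat uses $\tau_{m,j}=\widehat\sigma^2\Phi^{-1}(1-\alpha/2)/\sqrt n$, with a variance estimate $\widehat\sigma^2$ and a level $\alpha$. Our results allow any data-dependent thresholds of the right size.

**Lemma 2.** *Let $m\in\mathcal A_t$ with $t\ge1$, and let $Z,\widetilde Z$ be independent copies of $\mathbf X_{\mathcal S_t}$. Then*

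$$D_{m,\mathcal S_t\setminus\{j\}}\ge D_{m,\mathcal S_t}\ge\tfrac1{12}P\Big\{\sup_y|g_y(Z)-g_y(\widetilde Z)|\le\tfrac1{12}\Big\}>0.\tag{3.1}$$

*Moreover, $Q_{m,j}>0$ if and only if $j\in\mathrm{pa}_m$.*

## 4. Theoretical Guarantees

The model may depend on $n$ unless it is called fixed. Constants do not depend on $n$ or on the nodes. Throughout, $k\to\infty$ and $k/n\to0$.

Condition (4.2) in Assumption 1 of ZKZW requires, for large $v$, that

$$\sup_{x>0}\big|vU_j(v)f_j\big(U_j(v)x^{-1/\theta}\big)-\theta x^{1+1/\theta}\big|<\infty,$$

where $f_j$ is the density of $X_j$ and $U_j(v)$ is its $(1-1/v)$-quantile. Their condition (4.3) requires $\Gamma_{jm}(u)-\Gamma_{jm}=o(u)$.

**Proposition 1.** *In model (2.1), the first requirement fails at every node, and the second fails at every edge.*

We use the following condition instead.

**Assumption A.** *For some $\eta\in(0,1]$ and all large $n$, we have $\Gamma_{jm}(k/n)\ge1-\eta/4$ for $j\in\mathrm{pa}_m$, and $\Gamma_{jm}(k/n)\le1-3\eta/4$ for $m\in\mathcal A_t$ and $j\in\mathcal C_t\setminus\{m\}$.*

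By Lemma 1, every fixed model satisfies Assumption A for all small $\eta$. For diverging $p$, let $\eta$ be a positive constant with $\Gamma_{jm}\le1-\eta$ for the second kind of pair; this is the role of $\eta_{\min}$ in ZKZW. Assumption A then follows from uniform convergence of $\Gamma_{jm}(u)$ to $\Gamma_{jm}$, which is their (4.3) without a rate.

**Theorem 1.** (Layer recovery consistency) *Under Assumption A, with $\epsilon_t=\eta/2$ and $n$ large, all layers are recovered with probability at least $1-6p^2e^{-k\eta^2/432}$.*

The edge step needs two more conditions when the model varies with $n$.

**Assumption B.** *The size $d$ is bounded, and we take it to be constant. There are constants $q,M,C_1>0$ and $C_2\ge0$ such that every tested pair satisfies $E\|Z\|^q\le M$ and*

$$\sup_y|g_y(z)-g_y(z')|\le C_1(1+\|z\|^{C_2}+\|z'\|^{C_2})\|z-z'\|.\tag{4.1}$$

**Assumption C.** *For constants $c_0,c>0$, every edge satisfies $Q_{m,j}\ge\phi_n=c_0n^{-c}$.*

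Boundedness of $d$ is already forced by Assumption 5 of ZKZW, which gives $|\mathcal S_t|<2/(1-2c)$. Inequality (4.1) is condition (A1) of Azadkia and Chatterjee (2021). ZKZW identify their Assumption 4 with (A1), but display only the half with $S=\mathcal S_t$. The moment bound is our addition. With $q>2$, it is a uniform, two-sided counterpart of their condition $\theta>2$.

Assumption C is their Assumption 5 with $\phi_n=O(n^{-c})$ read as an exact order, since otherwise it gives no lower bound. Their formula (3.4) equals $Q_{m,j}/(1-Q_{m,j})$, and using it only changes $c_0$. Define

$$c_*=\min\Big\{\frac1d,\ \frac q{q+d(1+C_2)}\Big\}.$$

**Proposition 2.** *For a tested pair, put $\omega_n=E\int|g_y(Z_1)-g_y(Z_{N(1)})|\,dF_m(y)$. Then, for $x>0$,*

$$|E\widehat D_{m,S}-D_{m,S}|\le\omega_n+3n^{-1/2},\qquad P(|\widehat D_{m,S}-E\widehat D_{m,S}|\ge x)\le2e^{-2nx^2/9^{d+1}}.$$

*In a fixed model, $\omega_n\to0$. Under Assumption B, $\omega_n\le Cn^{-\kappa}$ for each $0<\kappa<c_*$.*

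**Theorem 2.** (Graph recovery consistency) *Run TopHeat with $\epsilon_t=\eta/2$.*

*(a) Fix any model (2.1), with any $\theta>0$, and take $\eta$ small enough. Let $Q_{\min}$ be the smallest $Q_{m,j}$ over the edges. There is a sequence $e_n\to0$ such that $P(\widehat{\mathcal G}=\mathcal G)\to1$ whenever the thresholds lie in $[e_n,Q_{\min}/2]$.*

*(b) Let Assumptions A–C hold, let $c<\kappa<c_*$, and let the thresholds lie in $[n^{-\kappa},\phi_n/2]$. Then, for large $n$,*

$$P(\widehat{\mathcal G}\ne\mathcal G)\le6p^2e^{-k\eta^2/432}+Cp\,e^{-n^{1-2\kappa}/C}.$$

*In particular, if $k=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, and $n=\Omega(p^{4/(2-\gamma)})$, then $P(\widehat{\mathcal G}=\mathcal G)\to1$. It suffices that $\log p=o(n^{\min(\gamma,1-2\kappa)})$.*

Theorem 4 of ZKZW leaves $\alpha$ unspecified, and their Section 5.2 lets it tend to zero. If $\widehat\sigma^2$ stays between two positive constants, then $\alpha=2\{1-\Phi(\sqrt n\,\phi_n/C)\}$ with $C$ large meets the condition in (b). We do not analyze their particular $\widehat\sigma^2$. If the threshold condition can fail, its failure probability is added to the bound.

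**Remark.** For $S=\mathcal S_t$ we have $g_y(z)=P(\varepsilon_m\ge y-\beta^\top z)$, where $\beta$ collects the coefficients of node $m$. Replacing $(y,z,z')$ by $(y-\beta^\top z',z-z',0)$ shows that this half of (4.1) improves itself to $C_2=0$. The other half concerns dimension at most $d-1$. Applying (S.2) below separately in the two dimensions therefore allows $c_*=1/d$ whenever $q\ge\max(2,1+C_2)$. If $T=2$, as in a hub graph, the conditioning variables are independent, and the second half of (4.1) follows from the first by averaging.

**Theorem 3.** (Sharpness) *Let $d\ge3$, $2<q<\theta$ and $c\ge1/d$. On one DAG with $d+1$ nodes, there is a sequence of models satisfying Assumptions A–C with $C_2=0$ for which TopHeat, with $\epsilon_t=\eta/2$ and any nonnegative thresholds, has $P(\widehat{\mathcal G}=\mathcal G)\to0$.*

Assumption 5 of ZKZW permits $\max(1/4,1/2-1/d)<c<1/2$. For $C_2=0$ and $q>2$, Theorems 2 and 3 decide this whole range. Recovery is guaranteed throughout it when $d=2$, exactly for $c<1/3$ when $d=3$, and nowhere in it when $d\ge4$. In the last case, stronger signals with $c<1/d$ restore the guarantee.

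## 5. Conclusion

TopHeat compares bounded rank averages, or their ratios, with thresholds. Its consistency therefore follows from concentration and a bias bound, and regular variation is needed only for the population gap. For varying models, we leave open whether the moment bound and the second half of (4.1) can be removed, and whether $c_*$ is optimal for large $C_2$.

## Supplementary Material

We use four classical inequalities for independent variables.

- **Dvoretzky–Kiefer–Wolfowitz** (Massart, 1990): $P(\|\widehat F-F\|_\infty\ge x)\le2e^{-2nx^2}$. Hence $2E\|\widehat F-F\|_\infty\le3n^{-1/2}$.
- **Bernstein:** a sum of $[0,1]$-valued terms with mean at most $k$ deviates from its mean by $kx$ or more with probability at most $2e^{-kx^2/3}$, for $0<x\le1$.
- **McDiarmid (1989):** if resampling any one of $n$ observations almost surely changes a statistic by at most $b/n$, then it deviates from its mean by $x$ or more with probability at most $2e^{-2nx^2/b^2}$.
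- **Harris (1960):** a coordinatewise increasing event and a coordinatewise decreasing event are nonpositively correlated.

Ties have probability zero and are ignored. The constant $C$ may change between occurrences.

### S1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Up to a null set, the conditioning event is $\{X_j>x\}$, where $x\to\infty$ as $u\downarrow0$.

Let $j\in\mathrm{an}_m$. Separating the paths into $m$ that visit $j$ gives $X_m=\pi_{mj}X_j+W$, where $W$ is a nonnegative combination of errors. By Harris's inequality, for each $y$,

$$P(X_m\le y\mid X_j>x)\le P(W\le y-\pi_{mj}x)\to0.$$

Hence $\Gamma_{jm}(u)\to1$.

Otherwise, write $X_j=\varepsilon_j+W'$, where $\varepsilon_j$ is independent of $(W',X_m)$. Then

$$1-\Gamma_{jm}(u)\ge\frac{P(\varepsilon_j>2x)}{P(X_j>x)}\,E\big[\{1-F_m(X_m)\}\mathbf 1\{W'>-x\}\big].$$

The expectation tends to $1/2$. The ratio stays away from zero by (2.1), because $P(X_j>x)\le\sum_lP(\pi_{jl}\varepsilon_l>x/p)$. ∎

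*Proof of Lemma 2.* The law $F_m$ is a mixture, over $\widetilde Z$, of continuous laws with survival functions $y\mapsto g_y(\widetilde Z)$. Against each such law, $g_y(\widetilde Z)\{1-g_y(\widetilde Z)\}$ integrates to $1/6$. Since $v(1-v)$ is nonnegative and 1-Lipschitz on $[0,1]$, the middle inequality in (3.1) follows. The probability there is positive because the distribution function of $\varepsilon_m$ is uniformly continuous.

By the law of total variance,

$$D_{m,\mathcal S_t\setminus\{j\}}-D_{m,\mathcal S_t}=\int E\big\{P(X_m\ge y\mid\mathbf X_{\mathcal S_t})-P(X_m\ge y\mid\mathbf X_{\mathcal S_t\setminus\{j\}})\big\}^2dF_m(y).$$

This is nonnegative, and it vanishes if $j\notin\mathrm{pa}_m$. Conversely, suppose that it vanishes. Then the two conditional laws of the uniform variable $F_m(X_m)$ agree, and hence so do those of $X_m$. The first is the law of $\varepsilon_m$ translated by $\beta^\top\mathbf X_{\mathcal S_t}$, and it determines the translation. If $\beta_{mj}>0$, this makes $X_j$ a function of $\mathbf X_{\mathcal S_t\setminus\{j\}}$, which is impossible because $\mathbf X_{\mathcal S_t}$ has a density. ∎

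### S2. Proof of Theorem 1

Let $I_i=\mathbf 1\{F_j(X_{i,j})>1-k/n\}$. The set $\{i:I_i=1\}$ and the set of indices of the $k$ largest $X_{i,j}$ are nested. They therefore differ in exactly $|\sum_iI_i-k|$ elements, so

$$|\widehat\Gamma_{jm}-\Gamma_{jm}(k/n)|\le\|\widehat F_m-F_m\|_\infty+\Big|\frac1k\sum_iI_i-1\Big|+\Big|\frac1k\sum_iI_iF_m(X_{i,m})-\Gamma_{jm}(k/n)\Big|.$$

By the Dvoretzky–Kiefer–Wolfowitz and Bernstein inequalities, each term reaches $\eta/12$ with probability at most $2e^{-k\eta^2/432}$. With the stated probability, the left side is thus below $\eta/4$ for all pairs.

On this event, suppose that $\widehat{\mathcal C}_t=\mathcal C_t$. A node $m\in\mathcal A_t$ has $1-\widehat\Gamma_{jm}>\eta/2$ for all other $j\in\mathcal C_t$, so it is selected. Any other $m\in\mathcal C_t$ has a parent $j\in\mathcal C_t$, for which $1-\widehat\Gamma_{jm}<\eta/2$, so it is not selected. Induction on $t$ finishes the proof. ∎

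### S3. Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* Regard the $Z_i$ as points of $\mathbb R^d$, padding with zeros, and write $Y_i=X_{i,m}$.

*Fluctuation.* Two points with the same nearest neighbor subtend an angle of at least $60^\circ$ at it. The open balls of radius $1/2$ around their unit direction vectors are disjoint and lie in a ball of radius $3/2$. Thus each point is the nearest neighbor of at most $3^d$ others.

Now resample observation $l$. At most $1+2\cdot3^d$ indices have $i=l$, or have $N(i)=l$ before or after the change. Their terms $(R_i-R_{N(i)})^+$ change by at most $n$, and all other terms change by at most 1. So $\widehat D_{m,S}$ changes by at most $3^{d+1}/n$, and McDiarmid's inequality applies.

*Mean.* Replacing each $R_i/n$ by $F_m(Y_i)$ changes $\widehat D_{m,S}$ by at most $2\|\widehat F_m-F_m\|_\infty$. Also,

$$\{F_m(Y_1)-F_m(Y_{N(1)})\}^+=\int\mathbf 1\{Y_{N(1)}<y\le Y_1\}\,dF_m(y).$$

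The $Y_i$ are independent given all the $Z_i$. Hence

$$\Big|E\widehat D_{m,S}-E\int g_y(Z_1)\{1-g_y(Z_{N(1)})\}\,dF_m(y)\Big|\le3n^{-1/2},\tag{S.1}$$

which gives the bias bound.

*Size of $\omega_n$.* Put $\rho_i=\min(1,\|Z_i-Z_{N(i)}\|)$ and $w_i=1+\|Z_i\|$. The open balls with centers $Z_i$ and radii $\rho_i/2$ are disjoint. For $a>d$, integrating $(1+\|z\|)^{-a}$ over them gives $\sum_i\rho_i^dw_i^{-a}\le C$. Thus $E(\rho_1^dw_1^{-a})\le C/n$.

Under Assumption B, let $0<\kappa<q/\{q+d(1+C_2)\}$, and choose $a>d$ with $\kappa(a+dC_2)/(1-\kappa)\le q$. Hölder's inequality gives

$$E\{(w_1^{C_2}\rho_1)^{\kappa d}\}\le\{E(\rho_1^dw_1^{-a})\}^\kappa(Ew_1^q)^{1-\kappa}\le Cn^{-\kappa}.\tag{S.2}$$

By (4.1), the integrand of $\omega_n$ is at most $C\min(1,w_1^{C_2}\rho_1)$. If also $\kappa d\le1$, then (S.2) yields $\omega_n\le Cn^{-\kappa}$.

In a fixed model, the packing bound still gives $\rho_1\to0$ in probability. The degree bound and exchangeability give $Ef(Z_{N(1)})\le3^dEf(Z_1)$ for $f\ge0$. Approximating $g_y$ in $L^1$ of the law of $Z$ by bounded uniformly continuous functions therefore shows that $E|g_y(Z_1)-g_y(Z_{N(1)})|\to0$. Dominated convergence gives $\omega_n\to0$. ∎

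*Proof of Theorem 2.* (a) Lemma 1 and Theorem 1 recover the layers. Proposition 2 and (3.1) give $\widehat Q_{m,j}\to Q_{m,j}$ in probability for each of the finitely many tests. Choose $e_n\to0$ so that all the errors are at most $e_n$ with probability tending to one. By Lemma 2, every test is then correct for large $n$.

(b) By the moment bound, a fixed ball carries at least half the mass of $\mathbf X_{\mathcal S_t}$. By (4.1), it splits into a fixed number $K$ of pieces on which every $g_y$ oscillates by at most $1/12$. Two independent copies fall in a common piece with probability at least $1/(4K)$. So (3.1) gives $D_{m,S}\ge\delta=1/(48K)$ for all tested pairs.

Proposition 2, used with an exponent in $(\kappa,c_*)$, shows that the bias is $o(n^{-\kappa})$. There are at most $p(d+1)$ tested pairs. Outside an event of probability $Cp\,e^{-n^{1-2\kappa}/C}$, all of them therefore satisfy $|\widehat D_{m,S}-D_{m,S}|\le x$, where $x=\delta n^{-\kappa}/4$. Since the population ratio lies in $[0,1]$,

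$$|\widehat Q_{m,j}-Q_{m,j}|\le\frac{2x}{\delta-x}\le n^{-\kappa}.$$

A non-edge has $\widehat Q_{m,j}\le n^{-\kappa}\le\tau_{m,j}$. An edge has $\widehat Q_{m,j}\ge\phi_n-n^{-\kappa}>\phi_n/2\ge\tau_{m,j}$ for large $n$. Adding the error probability from Theorem 1 completes the proof. ∎

### S4. Proofs of Proposition 1 and Theorem 3

These negative results are not used in the consistency proof.

*Proof of Proposition 1.* Suppose that the supremum is finite for some $v$ with $U=U_j(v)>0$. Letting $x\to\infty$ gives $f_j(y)\sim\theta U^\theta v^{-1}y^{-\theta-1}$ as $y\downarrow0$, which is not integrable.

At an edge, $\Gamma_{jm}=1$ by Lemma 1. However, the uniform variable $1-F_m(X_m)$ has conditional mean at least $u/2$ on any event of probability $u$. So $1-\Gamma_{jm}(u)\ge u/2$. ∎

*Proof of Theorem 3.* We make nearest neighbors drift in one direction, so that the bias hides a weak edge.

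Let $\psi$ be the Student density with $\theta$ degrees of freedom. For a large constant $L$ and a small constant $s\le1/(4d)$, put $H=1/\lfloor n^{1/d}/L\rfloor$ and $\lambda=L^{-d-1}$. For large $n$, we have $L^d\le nH^d\le2L^d$.

Independently, each of $\varepsilon_1,\dots,\varepsilon_d$ is drawn from $\psi$ with probability $s$. Otherwise, $\varepsilon_i$ is uniform on $[0,1]$ for $i\ge2$, and

$$\varepsilon_1=H(J+B/4)+U/n.$$

Here $J$ is uniform on $\{0,\dots,H^{-1}-1\}$, $B$ is Bernoulli$(\lambda)$, and $U$ is uniform on $[0,1]$, all independent. Let $m=d+1$, $\varepsilon_m\sim\psi$ and $0<b\le s$. Set

$$X_2=X_3+\varepsilon_2,\qquad X_m=X_1+sX_2+bX_3+\varepsilon_m,$$

and $X_i=\varepsilon_i$ for the other nodes. Write $S=\mathcal S_2=\{1,\dots,d\}$ and $S'=S\setminus\{3\}$.

*Step 1: Assumptions A and B hold uniformly in $n$ and $b$.* The error laws outside $[0,1]$ do not depend on $n$, and all nonzero total effects lie in $[s,1]$. So the moments of order $q$ are bounded, and the estimates in the proof of Lemma 1 are uniform. This gives Assumption A.

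For every tested pair except $(m,S')$, the response is a linear function of the conditioning variables plus an independent variable with bounded density. This gives (4.1) with $C_2=0$.

For $(m,S')$, it suffices that the law of $X_3$ given $X_2=x$ be Lipschitz in $x$ in total variation. Its density is $v\mapsto f(v)f(x-v)/(f*f)(x)$, where $f=(1-s)\mathbf 1_{[0,1]}+s\psi$. We have $s\psi\le f\le C\psi$, $|\psi'|\le C\psi$ and $\psi\le C\,\psi*\psi$. Treating the smooth part and the two jumps of $f$ separately gives, for $|x-x'|\le1$,

$$\int f(v)|f(x-v)-f(x'-v)|\,dv\le C|x-x'|\{(\psi*\psi)(x)+\psi(x)\}\le Cs^{-2}|x-x'|(f*f)(x).$$

Normalizing proves the claim.

*Step 2: the bias for $S$.* In this step, $C$ depends only on $d,\theta,q$. Write $Z=Z_1$ and $Z'=Z_{N(1)}$, and let $V$ be the first coordinate of $Z-Z'$. By (S.1),

$$E\widehat D_{m,S}-D_{m,S}=E\Delta+O(n^{-1/2}),\qquad\Delta=\int g_y(Z)\{g_y(Z)-g_y(Z')\}\,dF_m(y).$$

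Call an observation *regular* if none of its first $d$ errors was drawn from $\psi$. Let $\mathcal I$ be the event that $Z$ or $Z'$ is not regular. The degree bound gives $P(\mathcal I)\le Cs$. We have $|\Delta|\le C\rho_1$, and (S.2) applies with $\kappa=6/(5d)$. Hölder's inequality then gives

$$E\rho_1\le Cn^{-1/d},\qquad E(|\Delta|\mathbf 1_{\mathcal I})\le Cs^{1/6}n^{-1/d}.$$

Off $\mathcal I$, both points lie in $[0,2]^d$. Since $\psi$ is positive and continuous and the laws $F_m$ are uniformly tight, the mean value theorem gives $\Delta=\Lambda V+O(s\rho_1)$ with $1/C\le\Lambda\le C$.

For regular $Z$, let $r$ be its least distance, in coordinates $2,\dots,d$, to another regular observation with the same $J$ and with $B=0$. Set $r=\infty$ if there is none. These coordinates are uniform on a fixed parallelepiped, so conditionally on the first observation,

$$P(r>x)\le\exp(-nHx^{d-1}/C),\qquad0<x\le1.\tag{S.3}$$

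Suppose that $V<-1/n$ off $\mathcal I$. If $Z$ has $B=0$, then $H/4-1/n\le|V|\le r+1/n$. If $Z$ has $B=1$, then $3H/4-1/n\le|V|\le r+H/4+1/n$. In both cases, $r>H/5$ and $|V|\le\min(1,3r)$ for large $n$. Integrating (S.3) shows that these outcomes contribute at least $-CHe^{-L^d/C}$ to $E(\Lambda V\mathbf 1_{\mathcal I^c})$.

Next consider the event that $Z$ is regular with $B=1$, that $r\le H/5$, and that no other regular observation with $B=1$ lies within distance $H/2$. For large $L$, its probability is at least

$$(1-s)^d\lambda\,(1-e^{-L^d/C}-C\lambda L^d)\ge\lambda/2.$$

On this event, $\|Z-Z'\|<H/2$. Off $\mathcal I$, the neighbor must then have $B=0$ and the same $J$, so $V\ge H/5$.

All remaining outcomes off $\mathcal I$ have $V\ge-1/n$. Altogether,

$$E\Delta\ge H\{\lambda/C-Cs-Ce^{-L^d/C}\}-Cs^{1/6}n^{-1/d}-C/n.$$

Choose $L$ large and then $s$ small. For some $c_0>0$ and all large $n$, we obtain $E\Delta\ge3c_0n^{-1/d}$ uniformly in $b$.

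*Step 3: the weak edge.* Each $D$ equals $P(Y'<Y''\le Y)$, where $Y,Y'$ are conditionally independent copies of the response given the conditioning variables, and $Y''$ is an independent copy. Since $X_1$ is independent of $X_2,\dots,X_d$ and ties have probability zero, each $D$ is jointly continuous in $b\in[0,s]$ and in the law of $\varepsilon_1$ under weak convergence. That law converges to the one with density $f$.

Apply Lemma 2 to the limiting models. By compactness, the coefficients $Q$ of the edges other than $3\to m$ stay away from zero. Likewise, $D_{m,S'}-D_{m,S}$ stays away from zero at $b=s$, while it vanishes at $b=0$. For large $n$, we may therefore choose $b=b_n$ with $D_{m,S'}-D_{m,S}=c_0n^{-c}$. Assumption C follows.

Finally, (S.2) in dimension $d-1$, with $\kappa=1/(d-1)$, shows that the bias for $S'$ is $O(n^{-1/(d-1)})$. Since $c\ge1/d$,

$$E(\widehat D_{m,S}-\widehat D_{m,S'})\ge3c_0n^{-1/d}-c_0n^{-c}-o(n^{-1/d})\ge c_0n^{-1/d}.$$

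The fluctuations are $O_P(n^{-1/2})$ by Proposition 2, so $P(\widehat Q_{m,3}<0)\to1$. With probability tending to one, the layers are correct by Theorem 1 and the edge $3\to m$ is omitted. ∎
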